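# Characteristic Sets for the Unions of the Tree Pattern Languages by Pruning a Smallest Witness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language of a tree pattern is the set of its ground instances. Among the unions of at most $k$ such languages that contain a sample, consider those with the fewest elements of size at most $\ell$. Ng and Shinohara stated a value of $\ell$ for which all of these unions are minimal with respect to inclusion. We prove this conclusion for every $\ell\ge s(1+\alpha k)$, where $s$ is the largest size of an example and $\alpha$ is the largest arity. The proof is one pigeonhole argument and works over every finite alphabet. The change of bound is necessary, since we show that the theorem is false with the value of $\ell$ originally printed. The same counterexample shows that our bound is optimal up to a factor $O(\log k)$ over a binary alphabet.

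## 1 Introduction

In this paper we compare two ways in which a union of at most $k$ tree pattern languages can fit a finite set $S$ of positive examples. It may be minimal with respect to inclusion (**MINL**), or it may have the fewest elements of size at most $\ell$ (**FC**). The question is how large $\ell$ must be for the second property to imply the first.

Let $s$ and $h$ be the largest size and height of a tree in $S$, and let $\alpha$ be the largest arity in the alphabet $\Sigma$. Let $\langle n\rangle_\Sigma$ be the least $b$ such that some $n$ ground trees of equal height all have size at most $b$. The main result of Ng and Shinohara [9, Theorem 11] asserts that, when $\alpha\ge2$, one may take

$$\ell=s(1+d),\qquad d=\langle s(1+\alpha^h)+k\rangle_\Sigma. \tag{1}$$

**With the value (1) the assertion is false, so it cannot be proved exactly as printed.** We prove the same conclusion, for all the same $\Sigma$, $S$ and $k$, with

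$$\ell=s(1+\alpha k). \tag{2}$$

For fixed $\Sigma$ and $k$, this implies the printed statement for all but finitely many $S$.

The error in [9] is in the last step of the proof of its Theorem 10. That step obtains a witness by substituting small trees into a refinement $p'$ of a pattern $p$, whereas the statement requires substituting them into $p$ itself. With the estimate for the size of $p'$ given there, the argument would lead to $s(1+\alpha^h)(1+d)$ in place of (1). We give a short proof of this repaired bound as well.

The argument in [9] uses a procedure for extending one pattern along another, a classification of its outputs, families of trees of equal height, and a refinement computed in stages. Our proof of (2) needs none of these. We take a smallest instance of $p$ that $k$ given patterns all miss, and prune it at one node. No pattern can match two different prunings, so there are at most $k$ nodes to prune.

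Several ingredients come from earlier work. The reduction to small witnesses is due to Ng and Shinohara [8]. Our merge operation is the anti-unification of Plotkin [10] and Reynolds [11], with ground trees in place of the new variables. The counting follows the folklore proof that a minimal satisfying assignment of $k$ clauses has at most $k$ true variables. The existence of characteristic sets for bounded unions was known from [13, 12, 5]. Arimura et al. treated the case $k<card(\Sigma)$ [3], and tested containment on a few instances under a condition on the alphabet [2]. Differences of tree pattern languages were studied by Lassez and Marriott [7], and the associated complexity questions in [6, 4]. We know of no earlier statement of Lemma 3 below, and of no other proof or correction of the theorem of [9].

Section 2 gives the definitions and the reduction, and Section 3 completes the proof of the main result. The later sections are not needed for that proof. Section 4 derives the repaired bound and the bound of [9] for $k<card(\Sigma)$. Section 5 refutes (1).

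## 2 Preliminaries

Our notation is mostly that of [9]. The alphabet $\Sigma$ is a finite set of function symbols with arities, and $\alpha$ is the largest arity. It contains at least one constant, and we fix one such constant $a$.

### 2.1 Tree patterns and their languages

A *tree pattern* is a term over $\Sigma$ and a countable set of variables. A variable may occur more than once. A pattern without variables is a *ground tree*. The sets of patterns and of ground trees are $TP$ and $TP_\Sigma$. The *size* $\|p\|$ is the number of nodes of $p$. The *height* is the largest depth of a node, where the root has depth 0. A node is *internal* if it has a child. Nodes are addressed by *positions*, that is, by strings of child indices.

An *assignment* $\theta$ for $p$ gives a ground tree $x\theta$ to each variable $x$ of $p$. We regard $\theta$ as a forest, with one tree for each distinct variable, and speak of its nodes and subtrees. The *language* $L(p)$ is the set of all instances $p\theta$, and $p$ *matches* these trees. For a set $P$ of patterns, $L(P)=\bigcup_{p\in P}L(p)$. The class of all $L(P)$ with $card(P)\le k$ is $\mathcal L(TP)^k$.

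**Definition 1 (Characteristic sets [1])** *A finite set $C\subseteq L$ is characteristic for $L$ within a class $\mathcal L$ if every member of $\mathcal L$ that includes $C$ includes $L$.*

**Definition 2 ($C_k$)** *$C_k(p)$ is the finite set of instances $p\theta$ for which $\theta$ has at most $k$ internal nodes.*

### 2.2 The two notions of minimality

Throughout, $S\subseteq TP_\Sigma$ is finite and non-empty, $k\ge1$, and $s$ and $h$ are the largest size and height in $S$. We write $\#_\ell(P)$ for the number of elements of $L(P)$ of size at most $\ell$.

**Definition 3** *A cover is a set $P$ of at most $k$ patterns with $S\subseteq L(P)$. It is reduced if each of its patterns matches an element of $S$.*

1. *$\mathcal{MINL}(S,k)$ is the set of covers $P$ such that no cover $Q$ has $L(Q)\subsetneq L(P)$.*
2. *$\mathcal{FC}(S,k,\ell)$ is the set of reduced covers that minimize $\#_\ell$ among the reduced covers.*

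The following is the reduction of [8], in the form that we need.

**Proposition 1** *If $\mathcal{FC}(S,k,\ell)\not\subseteq\mathcal{MINL}(S,k)$, then there are a pattern $p$ of size at most $s$ and a set $Q$ of at most $k$ patterns of height at most $h$, such that $L(p)-L(Q)$ is non-empty and has no element of size at most $\ell$.*

*Proof.* Let $P\in\mathcal{FC}(S,k,\ell)$ and let $Q$ be a cover with $L(Q)\subsetneq L(P)$. By discarding patterns we may assume that $Q$ is reduced. Then $\#_\ell(P)\le\#_\ell(Q)$, so $L(P)-L(Q)$ has no element of size at most $\ell$. Choose $p\in P$ with $L(p)\not\subseteq L(Q)$. The bounds on size and height hold because all these patterns have instances in $S$. ∎

## 3 Characteristic sets within $\mathcal L(TP)^k$

A *merge* is a binary operation $*$ on ground trees such that, for every $f\in\Sigma$ of arity $n\ge0$,

$$f(t_1,\dots,t_n)*f(t'_1,\dots,t'_n)=f(t_1*t'_1,\dots,t_n*t'_n).$$

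Its values on pairs with different root symbols may be prescribed freely, and they determine it. A *clash* of two trees is a topmost position at which their symbols differ. Thus a merge keeps the common part of two trees and puts the prescribed value at each clash. Assignments are merged variable by variable.

**Lemma 2** *Every language $L(q)$ is closed under every merge. In particular, if $p\sigma,p\tau\in L(q)$, then $p(\sigma*\tau)\in L(q)$.*

*Proof.* Induction on a pattern $r$ gives $r\sigma*r\tau=r(\sigma*\tau)$ for all assignments $\sigma,\tau$ for $r$. Use $r=q$ for the first statement, and then $r=p$ for the second. ∎

**Lemma 3** *Let $card(Q)\le k$ and let $p\theta$ be a smallest element of $L(p)-L(Q)$. Then $\theta$ has at most $k$ internal nodes.*

*Proof.* For an internal node $v$ of $\theta$, let $t_v$ be the subtree at $v$, and let $\theta_v$ be $\theta$ with this one subtree replaced by $a$. Since $p\theta_v$ is smaller than $p\theta$, it lies in $L(Q)$.

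Suppose there are more than $k$ internal nodes. Then some $q\in Q$ matches $p\theta_u$ and $p\theta_v$ with $u\ne v$. Name the nodes so that $v$ is not an ancestor of $u$. On pairs with different root symbols, prescribe

$$t*t'=\begin{cases}t_u&\text{if }t=a,\\ t_v&\text{otherwise.}\end{cases}$$

The forests $\theta_u$ and $\theta_v$ clash at $u$. There $\theta_u$ has $a$, so the merge restores $t_u$. If $v$ is below $u$, this is the only clash. Otherwise there is exactly one more, at $v$, where $\theta_u$ has $t_v\neq a$ and the merge gives $t_v$. In both cases $\theta_u*\theta_v=\theta$. Lemma 2 now gives $p\theta\in L(q)$, a contradiction. ∎

**Corollary 1** *$C_k(p)$ is a characteristic set for $L(p)$ within $\mathcal L(TP)^k$.*

The main result follows at once.

**Theorem 4** *For every $\ell\ge s(1+\alpha k)$, we have $\mathcal{FC}(S,k,\ell)\subseteq\mathcal{MINL}(S,k)$.*

*Proof.* Otherwise take $p$ and $Q$ from Proposition 1. A tree with at most $k$ internal nodes has size at most $1+\alpha k$. By Lemma 3, $L(p)-L(Q)$ therefore has an element of size at most $\|p\|(1+\alpha k)\le\ell$, a contradiction. ∎

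**Corollary 2** *Let $\alpha\ge2$. The inclusion holds with the value (1) whenever $d\ge\alpha k$. For fixed $\Sigma$ and $k$, this is the case for all but finitely many $S$.*

*Proof.* The first statement is a case of Theorem 4. If $d<\alpha k$, then by the definition of $d$ there are at least $s$ ground trees of size less than $\alpha k$. This bounds $s$ in terms of $\Sigma$ and $k$. ∎

## 4 Unions of few patterns and of patterns of bounded height

Two further bounds come from replacing one subtree in many ways. The first is Theorem 7 of [9], and the trees $f(a,\dots,a)$ used in its proof are taken from there.

**Theorem 5** *If $k<card(\Sigma)$ and $\ell\ge s(1+\alpha)$, then $\mathcal{FC}(S,k,\ell)\subseteq\mathcal{MINL}(S,k)$.*

*Proof.* Otherwise take $p$ and $Q$ from Proposition 1, and a smallest $p\theta\in L(p)-L(Q)$. Some $x\theta$ has size greater than $1+\alpha$. Replacing it by $f(a,\dots,a)$, for each $f\in\Sigma$ including the constants, gives more than $k$ smaller instances of $p$. Some $q\in Q$ matches two of them. The two assignments clash only at the root of the value of $x$. Prescribing $x\theta$ there gives $p\theta\in L(q)$ by Lemma 2, a contradiction. ∎

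For the second bound let $\alpha\ge2$, so that $\langle n\rangle_\Sigma$ is defined for all $n$ and is non-decreasing in $n$.

**Lemma 6** *Let $Q$ consist of at most $k$ patterns of height at most $h$, and let $p\theta$ be a smallest element of $L(p)-L(Q)$. Then every subtree of $\theta$ rooted at depth $h$ has size at most $\langle k+1\rangle_\Sigma$.*

*Proof.* Suppose one is larger. Replace it in $\theta$ by a new variable $z$, and let $r$ be the resulting instance of $p$. In $r$, the variable $z$ occurs only at depths at least $h$. Write $r[t]$ for the result of substituting $t$ for $z$. At least $k+1$ ground trees $t$ make $r[t]$ smaller than $p\theta$. So some $q\in Q$ matches $r[t]$ and $r[t']$ with $t\ne t'$. We show that $r$ is an instance of $q$, which gives the contradiction $p\theta\in L(q)$.

Every position of $q$ is a position of $r[t]$ of depth at most $h$, and hence a position of $r$. Where $q$ has a function symbol, $r$ has the same symbol. Otherwise $r$ would have $z$ there, at depth $h$, and the symbol would be a constant equal to both $t$ and $t'$.

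Where $q$ has two occurrences of one variable, the corresponding subpatterns $A,B$ of $r$ satisfy $A[t]=B[t]$ and $A[t']=B[t']$. If $A\ne B$, then at a clash one of them has $z$ and the other has a pattern $E\ne z$, with $t=E[t]$ and $t'=E[t']$. Comparing sizes shows that $z$ does not occur in $E$, so $t=t'$, which is false. Hence $A=B$, and $r$ is an instance of $q$. ∎

This gives the repaired form of (1).

**Theorem 7** *If $\alpha\ge2$ and $\ell\ge\alpha^h s(1+\langle k+1\rangle_\Sigma)$, then $\mathcal{FC}(S,k,\ell)\subseteq\mathcal{MINL}(S,k)$. In particular, this holds for every $\ell\ge\alpha^h s(1+d)$.*

*Proof.* A tree has fewer than $\alpha^h$ nodes at depths less than $h$, and at most $\alpha^h$ at depth $h$. So in Lemma 6 each $x\theta$ has size at most $\alpha^h(1+\langle k+1\rangle_\Sigma)$. Apply Proposition 1, and note that $\langle k+1\rangle_\Sigma\le d$. ∎

## 5 A counterexample to the bound $s(1+d)$

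Intuitively, $k$ short patterns can force a witness to have about $k$ internal nodes, while $d$ depends only logarithmically on $k$. To refute the theorem itself, we must also make these patterns part of an optimal cover.

**Theorem 8** *Let $\Sigma=\{a,f\}$ with $f$ binary, and let $k=2^m$ with $m\ge12$. There is a sample $S$ with $s<k(4m+14)$ such that*

$$\mathcal{FC}(S,k,\ell)\not\subseteq\mathcal{MINL}(S,k)\quad\text{whenever}\quad 2s\le\ell\le2k^2.$$

*The value $s(1+d)$ lies in this range.*

*Proof.* Start from $f(a,a)$ and apply $j$ times either $t\mapsto f(t,a)$ or $t\mapsto f(a,t)$. This yields $2^j$ distinct trees of height $j+1$ and size $2j+3$. In particular,

$$\langle2^j\rangle_\Sigma\le2j+3. \tag{3}$$

*The construction.* For the $k-1$ strings $\pi$ over $\{1,2\}$ of length less than $m$, define

$$r_\epsilon=a,\qquad r_{1\pi}=f(r_\pi,x'),\qquad r_{2\pi}=f(x',r_\pi),$$

where $x'$ is a new variable each time. The pattern $r_\pi$ has at most $m-1$ internal nodes, and it matches exactly the trees with $a$ at position $\pi$. A tree matched by none of these patterns has $f$ at all $k-1$ positions, and so has size at least $2k-1$. The complete binary tree of height $m$ is such a tree. List the patterns $r_\pi$ as $e_1,\dots,e_{k-1}$, with $e_1=a$.

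Let $c_0=a$, $c_{j+1}=f(c_j,a)$ and $c=c_{m+4}$. Let $B(t_1,\dots,t_k)$ be the complete binary tree of height $m$ with its leaves replaced by the *entries* $t_1,\dots,t_k$. With new variables $x$ and $y$, put

$$p=B\big(f(x,c),\dots,f(x,c)\big),$$

$$q_i=B\big(f(e_i,y),\dots,f(e_i,y),\,f(e_i,c),\,f(e_i,y),\dots,f(e_i,y)\big)\qquad(1\le i<k),$$

where $f(e_i,c)$ is the $i$-th entry and all copies of $e_i$ have the same variables. Finally, put

$$Q=\{q_1,\dots,q_{k-1}\},\qquad P=Q\cup\{p\},\qquad G_i=C_2(q_i),$$

$$S=G_1\cup\dots\cup G_{k-1}\cup\{p\{x/a\}\}.$$

*The parameters.* Consider an entry of a tree in $S$. Its first argument has at most $m+1$ internal nodes. Its second argument is $c$ or has at most two internal nodes. So the entry has size at most $4m+13$ and height at most $m+5$. Therefore

$$k\le s<k(4m+14)\le k^2,\qquad h\le2m+5.$$

It follows that $s(1+2^h)+k\le2^{4m+6}$, and (3) gives $1\le d\le8m+15$. Hence

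$$2s\le s(1+d)\le k(4m+14)(8m+16)\le2k^2.$$

After division by $k$, the last inequality reads $6944\le8192$ for $m=12$, and it persists for larger $m$. Now fix any $\ell$ with $2s\le\ell\le2k^2$.

*$P$ is not in $\mathcal{MINL}(S,k)$.* We have $p\{x/t\}\in L(q_i)$ if and only if $t\in L(e_i)$. Thus $S\subseteq L(Q)\subsetneq L(P)$. Moreover, every element of $L(P)-L(Q)$ has $k$ entries of size greater than $2k$, so

$$\#_\ell(P)=\#_\ell(Q). \tag{4}$$

*$P$ is in $\mathcal{FC}(S,k,\ell)$.* By construction $P$ is a reduced cover. By (4), it suffices to prove $\#_\ell(R)\ge\#_\ell(Q)$ for every cover $R$. Let $M$ be the number of ground trees of size at most $\ell-s$. We use two facts.

**(A)** $\#_\ell(Q)\le M$.

An element $q_i\theta$ of size at most $\ell$ is determined by $i$ and $t=f(e_i,y)\theta$. It has $k-1$ entries equal to $t$, so $\|t\|\le\ell/(k-1)$. Choose distinct ground trees $g_1,\dots,g_{k-1}$ of size $2m+3$, and encode the element as $f(g_i,t)$. The code determines the element, and its size is at most

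$$2m+4+\frac{\ell}{k-1}\le\frac\ell4+\frac\ell4\le\ell-s.$$

**(B)** *If a pattern $r$ matches $w\in G_i$ and $w'\in G_j$ with $i\ne j$, then $\#_\ell(\{r\})\ge M$.*

In the $j$-th entry, $w'$ has $c$ where $w$ has a tree with at most two internal nodes. The leftmost leaf of this small tree is a clash of $w$ and $w'$. The pair of subtrees there is $(a,c_n)$ for some $n\ge m+2$.

No other clash carries this pair. Indeed, every clash lies within an argument of an entry. In $w'$, all these arguments have at most $m+1$ internal nodes, except for the single $c$, which contains $c_n$ once.

Given any ground tree $g$, prescribe $a*c_n=g$, and $t*t'=t$ on all other pairs with different root symbols. Then $w*w'$ is $w$ with one fixed leaf replaced by $g$, and it lies in $L(r)$ by Lemma 2. The trees $g$ of size at most $\ell-s$ give $M$ distinct elements of size at most $\ell$.

Now let $R$ be a cover. If one of its patterns matches elements of two different sets $G_i$, then $\#_\ell(R)\ge M\ge\#_\ell(Q)$ by (B) and (A). Otherwise the $k-1$ non-empty sets $G_i$ are covered by pairwise disjoint subsets of $R$. Since $card(R)\le k$, each of these subsets has at most two patterns. Corollary 1, applied to unions of two languages, gives $L(q_i)\subseteq L(R)$ for every $i$. So again $\#_\ell(R)\ge\#_\ell(Q)$. ∎

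The same $p$, $Q$ and $S$ refute Theorem 10 and Corollary 1 of [9], each of which would give an element of $L(p)-L(Q)$ of size at most $s(1+d)$.

## 6 Conclusions

Pruning a smallest witness shows that every **FC** hypothesis is a **MINL** hypothesis once $\ell\ge s(1+\alpha k)$. For one constant and one binary function this bound is $s(1+2k)$, while Theorem 8 gives failures at $\ell=2k^2>sk/(2\log_2k+7)$. We leave open whether the logarithmic gap can be closed.
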